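# A Short Proof of the Recovery Guarantee for Learning Populations of Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ideal point model, one pairwise comparison per person reveals how a population is split by a collection of bisecting hyperplanes. Tatli, Chen and Vinayak (2024) estimate the mass of the resulting regions by graph regularized least squares, and their main theorem bounds the total variation error of this estimator in any dimension. We prove that theorem in a few lines, by differentiating the objective along one segment and using the fact that all columns of the measurement matrix have the same sum. The proof needs no additional assumption and improves the sampling term by a factor of $\sqrt2$. We also give short proofs of their rank formula and their sufficient condition for identifiability. Finally, we show that their 1D bound is false as stated, and we replace it by one whose dependence on the number of queries is correct up to a logarithmic factor.

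## 1 INTRODUCTION

Pairwise comparisons are a standard way to elicit preferences in surveys and recommendation systems. In the ideal point model (Coombs, 1950), items and people are points of $\mathbb R^d$, and a person who is shown two items chooses the nearer one. A single answer therefore places that person on one side of a hyperplane. Tatli et al. (2024) asked what can be learned about a population when each person gives only one answer. Their target is the probability mass in each region cut out by the queried hyperplanes.

For $d\ge2$, the answers generally do not determine these masses. Tatli et al. therefore add a graph Laplacian penalty to a least squares fit. Their Theorem 5.2, which we take as their main theorem, says that this estimator is unique and bounds its error by a regularization term plus a sampling term.

**Goal:** Prove this guarantee at full strength by the most direct argument available.

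**Our contribution:**

- We prove the main theorem, with a smaller constant, from one derivative, the Cauchy–Schwarz inequality and Hoeffding's inequality. The statement is Theorem 5.2. Its proof, in Appendix B.5, relies only on the two facts recorded in Section 2.
- We show that the coefficient of the sampling term may be replaced by its square root, and that the constant in the regularization term is optimal.
- We disprove the published 1D bound and prove a corrected one.
- We give short proofs of the two identifiability results for higher dimensions.

Our three theorems and Proposition 2 carry the same numbers as their counterparts in Tatli et al. (2024).

## 2 PROBLEM SETUP

Let $t=|\mathcal T|\ge1$ be the number of queried pairs, and let $N=|\mathcal H(\mathcal T)|$ be the number of regions formed by their bisecting hyperplanes. Write $\Delta$ for the set of probability vectors in $\mathbb R^N$, and $\mathbf p^\star\in\Delta$ for the true masses of the regions. We measure error by $\mathrm{TV}(\mathbf p,\mathbf p')=\frac12\|\mathbf p-\mathbf p'\|_1$. A norm without a subscript is Euclidean for vectors and spectral for matrices.

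The matrix $\mathbf H\in\{0,1\}^{2t\times N}$ has one column per region. Rows $i$ and $t+i$ indicate the regions on the two sides of hyperplane $i$, so $\mathbf q^\star=\mathbf H\mathbf p^\star$ lists the masses of the $2t$ sides. Each pair is shown to $n$ new people, drawn independently from the population. Let $\hat{\mathbf q}$ list the observed fractions, and put $\boldsymbol\xi=\hat{\mathbf q}-\mathbf q^\star$.

We need two facts. First, a region lies on exactly one side of each hyperplane, so

$$\text{every column of }\mathbf H\text{ contains exactly }t\text{ ones.}\tag{1}$$

Second, by Hoeffding's inequality (Hoeffding, 1963), an average of $n$ independent $\{0,1\}$-valued variables differs from its mean by more than $\gamma$ with probability at most $2e^{-2n\gamma^2}$. Fix $\delta\in(0,1)$. A union bound over the $2t$ entries of $\boldsymbol\xi$ shows that, with probability at least $1-\delta$,

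$$\|\boldsymbol\xi\|_\infty\le\gamma:=\sqrt{\frac{\log(4t/\delta)}{2n}}.\tag{2}$$

In Section 4 and Proposition 2 we assume that the hyperplanes are distinct and carry no mass, so that the regions are the open cells between them. The main theorem uses no geometry beyond (1).

## 3 RELATED WORKS

The problem, the estimator and the main theorem are due to Tatli et al. (2024), who build on work of Tatli et al. (2022) on distance queries. Theirs is the only proof of the theorem that we know. It starts from a spectral lemma on graph Laplacians and takes a Cholesky factor $\mathbf R$ of the Hessian. It then expresses the estimator through a projection onto the polytope $\mathbf R\Delta$, invokes the nonexpansiveness of convex projections, and transforms back through a chain of operator norm estimates. In contrast, our proof stays in the original coordinates. It needs no spectral lemma, factorization, projection theorem or estimate of $\|\mathbf H\|$.

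Their proof ends with the bound $\|\boldsymbol\xi\|_1\le\gamma$ (their equation (21)), although the union bound gives only (2). In their Theorem 5.2 this step can be repaired by using $\|\boldsymbol\xi\|\le\sqrt{2t}\,\gamma$ and $\|\mathbf H\|\le\sqrt{tN}$. In their Theorem 4.1 it cannot, as Proposition 1 shows.

Another line of work studies Tikhonov regularization under convex constraints (Neubauer, 1987; Engl et al., 1996, Section 5.4). Testing the first order optimality condition at a chosen feasible point is a standard device there; see, for example, Lorenz and Rösch (2009, Proposition 2.4). The same condition underlies the nonexpansiveness of projections. Controlling noise through $\|\mathbf H^\top\boldsymbol\xi\|_\infty$ is familiar from the analysis of the Lasso (Bühlmann and van de Geer, 2011, Chapter 6). We claim neither device as new. Our observation is that, together with (1), they give the whole error bound directly.

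The 1D problem is a current status model with finitely many observation times. Our counterexample uses the known fact that, in such models, the constrained estimator asymptotically agrees with the empirical fractions (see Maathuis and Hudgens, 2011). The rank formula is the degree one case of the theory of Varchenko and Gelfand (1987). Our proof of it keeps the neighboring regions idea of Tatli et al. and drops their Hadamard powers. For simplicial faces, Tatli et al. cite Kueng and Tropp (2021, Proposition 4.6); we write out the usual supporting hyperplane argument.

## 4 ONE DIMENSIONAL SETTING

All proofs for this section and the next are in Appendix B.

**Identifiability:** For $d=1$ there are $N=t+1$ intervals, which we number from left to right. After reordering the rows, $(\mathbf H\mathbf p)_i=p_1+\dots+p_i$ and $(\mathbf H\mathbf p)_{t+i}=p_{i+1}+\dots+p_{t+1}$ for $1\le i\le t$. These sums determine $\mathbf p$, so $\mathbf H$ is injective. In particular, $\frac12\|\mathbf H\mathbf p-\hat{\mathbf q}\|^2$ has a unique minimizer $\hat{\mathbf p}$ on $\Delta$.

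**Recovery Guarantees:** This minimizer satisfies the following bound.

**Theorem 4.1.** *(Corrected recovery in 1D) With probability at least $1-\delta$, we have $\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\le t\gamma$.*

Tatli et al. state this with $\sqrt{(t+1)/2}$ in place of $t$. However, linear growth in $t$ is necessary.

**Proposition 1.** *Let $t$ be even. Suppose that all entries of $\mathbf p^\star$ are positive and that $p^\star_1=p^\star_{t+1}=1/4$. Then*

$$\liminf_{n\to\infty}\ \Pr\left(\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})>\frac{0.06\,t}{\sqrt n}\right)\ge1-\frac{18}{t}.$$

For example, place items at $0,1,\dots,1000$, query the $t=1000$ consecutive pairs, and take $\delta=0.05$. The published statement promises an error below $54/\sqrt n$ with probability at least $0.95$. In fact, for all large $n$, the error exceeds $60/\sqrt n$ with probability at least $0.98$.

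## 5 HIGHER DIMENSIONAL SETTINGS

**Identifiability:** The next two results of Tatli et al. describe when the masses are determined by $\mathbf q^\star$. Neither is used in the proof of the main theorem.

**Proposition 2.** *The rank of $\mathbf H$ is $t+1$. If two of the hyperplanes intersect, then no $\mathbf p^\star\in\Delta$ with all entries positive is determined by $\mathbf q^\star$.*

If no two hyperplanes intersect, they are all parallel and Section 4 applies.

**Sparsity:** Let $\mathrm{conv}(\mathbf H)$ be the convex hull of the columns of $\mathbf H$. A face of this polytope is *simplicial* if its vertices are affinely independent.

**Theorem 5.1.** *(Restricted identifiability) If $\mathbf q^\star$ lies in a simplicial face of $\mathrm{conv}(\mathbf H)$, then $\mathbf p^\star$ is the only solution of $\mathbf H\mathbf p=\mathbf q^\star$ in $\Delta$.*

**Graph Regularization:** Fix positive numbers $\alpha_j$ and positive weights $w_{jk}$. With $\mathbf e_j$ denoting the standard basis vectors, define

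$$\mathbf L=\sum_{j<k}w_{jk}\left(\frac{\mathbf e_j}{\alpha_j}-\frac{\mathbf e_k}{\alpha_k}\right)\left(\frac{\mathbf e_j}{\alpha_j}-\frac{\mathbf e_k}{\alpha_k}\right)^{\!\top},\qquad \bar{\boldsymbol\alpha}=\frac{\boldsymbol\alpha}{\sum_j\alpha_j}.\tag{3}$$

Thus $\mathbf v^\top\mathbf L\mathbf v=\sum_{j<k}w_{jk}(v_j/\alpha_j-v_k/\alpha_k)^2$ and $\mathbf L\bar{\boldsymbol\alpha}=\mathbf 0$.

The matrix analyzed by Tatli et al. (their Appendices C.7 and C.8) is the case where $\alpha_j$ is the volume of region $j$ and $w_{jk}=\|\mathbf H_{:,j}-\mathbf H_{:,k}\|_1^{-1}$. Their main text displays a slightly different matrix, which also has the form (3); see Appendix B.7.

For $\lambda>0$, the estimator $\hat{\mathbf p}$ minimizes

$$f(\mathbf p)=\frac12\|\mathbf H\mathbf p-\hat{\mathbf q}\|^2+\frac\lambda2\,\mathbf p^\top\mathbf L\mathbf p\qquad\text{over }\mathbf p\in\Delta.\tag{4}$$

Let $\mu$ be the smallest eigenvalue of the Hessian $\mathbf M=\mathbf H^\top\mathbf H+\lambda\mathbf L$.

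**Theorem 5.2.** *(Main theorem) We have $\mu>0$, and (4) has exactly one minimizer. With probability at least $1-\delta$,*

$$\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\le\frac{\lambda\sqrt N}{2\mu}\,\|\mathbf L\|\,\|\mathbf p^\star-\bar{\boldsymbol\alpha}\|+\frac{tN}{2\mu}\sqrt{\frac{\log(4t/\delta)}{2n}}.\tag{5}$$

Tatli et al. write $\mathbf M=\mathbf R^\top\mathbf R$, so their factor $\|\mathbf R^{-1}\|_2^2$ equals $1/\mu$. Their bound is (5) with $tN/(\sqrt2\,\mu)$ in place of $tN/(2\mu)$. Theorem 5.2 therefore implies their theorem for all values of the parameters.

The proof rests on the fact that $f$ cannot decrease when we move from $\hat{\mathbf p}$ toward $\mathbf p^\star$. The inequality expressing this fact also gives a much smaller sampling term when $\mu$ is small.

**Corollary 1.** *The bound (5) remains valid when the coefficient $tN/(2\mu)$ is replaced by its square root.*

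**L2 Regularization:** Both bounds also hold for $\mathbf L=\mathbf I$, with $\bar{\boldsymbol\alpha}=\mathbf 1/N$ (Appendix B.7).

## 6 CONCLUSIONS AND FUTURE WORK

The recovery guarantee for graph regularized preference learning follows from optimality along one segment and the constant column sums of $\mathbf H$. The same derivative gives the correct 1D rate, up to a logarithmic factor. It would be interesting to obtain comparable guarantees in the graph Wasserstein distance, a question raised by Tatli et al.

## References

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

C. H. Coombs. Psychological scaling without a unit of measurement. *Psychological Review*, 57(3):145–158, 1950.

H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

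R. Kueng and J. A. Tropp. Binary component decomposition part I: the positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 3(2):544–572, 2021.

D. A. Lorenz and A. Rösch. Error estimates for joint Tikhonov- and Lavrentiev-regularization of constrained control problems. arXiv:0909.4648, 2009.

M. H. Maathuis and M. G. Hudgens. Nonparametric inference for competing risks current status data with continuous, discrete or grouped observation times. *Biometrika*, 98(2):325–340, 2011.

A. Neubauer. Finite-dimensional approximation of constrained Tikhonov-regularized solutions of ill-posed linear operator equations. *Mathematics of Computation*, 48(178):565–583, 1987.

G. Tatli, R. Nowak, and R. K. Vinayak. Learning preference distributions from distance measurements. In *58th Annual Allerton Conference on Communication, Control, and Computing*, 2022.

G. Tatli, Y. Chen, and R. K. Vinayak. Learning populations of preferences via pairwise comparison queries. In *AISTATS*, PMLR 238:1720–1728, 2024.

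A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21(4):255–270, 1987.

# Supplementary Materials

## A Limitations

Like the original theorem, ours concerns noiseless answers and known item representations. Neither theorem gives consistency when the masses are not identifiable. Indeed, if $\mathbf H$ has a nonzero kernel vector, testing $\mathbf M$ on it gives $\mu\le\lambda\|\mathbf L\|$. The first term of (5) is then at least $\mathrm{TV}(\mathbf p^\star,\bar{\boldsymbol\alpha})$, whatever the value of $\lambda$.

## B Proofs

Throughout, $\mathbf h=\hat{\mathbf p}-\mathbf p^\star$. Its entries sum to zero, and $\mathbf H\hat{\mathbf p}-\hat{\mathbf q}=\mathbf H\mathbf h-\boldsymbol\xi$.

### B.1 Proof of Theorem 4.1

Assume (2). The function $s\mapsto\frac12\|\mathbf H(\mathbf p^\star+s\mathbf h)-\hat{\mathbf q}\|^2$ attains its minimum over $[0,1]$ at $s=1$. Its derivative there, $(\mathbf H\mathbf h-\boldsymbol\xi)^\top\mathbf H\mathbf h$, is therefore nonpositive. Hence $\|\mathbf H\mathbf h\|\le\|\boldsymbol\xi\|\le\sqrt{2t}\,\gamma$.

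Put $F_i=h_1+\dots+h_i$, so that $F_0=F_{t+1}=0$. The entries of $\mathbf H\mathbf h$ are $F_1,\dots,F_t$ and their negatives. Thus

$$\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})=\frac12\sum_{j=1}^{t+1}|F_j-F_{j-1}|\le\sum_{i=1}^t|F_i|=\frac12\|\mathbf H\mathbf h\|_1\le\frac{\sqrt{2t}}2\|\mathbf H\mathbf h\|\le t\gamma.\qquad\square$$

### B.2 Proof of Proposition 1

We have $1/4=q_1^\star<\dots<q_t^\star=3/4$. By the law of large numbers, $\hat q_1<\dots<\hat q_t$ with probability tending to one. On this event, the successive differences of $0,\hat q_1,\dots,\hat q_t,1$ form a probability vector with zero residual, which must be $\hat{\mathbf p}$. Keeping only the coordinates $2,4,\dots,t$ of $\mathbf h$ gives

$$\sqrt n\,\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\ge\frac12\sum_{k=1}^{t/2}\sqrt n\,|\xi_{2k}-\xi_{2k-1}|.$$

The variables $\sqrt n\,\xi_1,\dots,\sqrt n\,\xi_t$ are independent, with variances $q_i^\star(1-q_i^\star)\in[3/16,1/4]$. By the central limit theorem, the right side converges in distribution to $S=\frac12\sum_{k=1}^{t/2}|G_k|$, where the $G_k$ are independent centered Gaussians with variances in $[3/8,1/2]$. Consequently,

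$$\mathbb E S\ge\frac t4\sqrt{\frac38}\sqrt{\frac2\pi}>0.12\,t,\qquad \operatorname{Var}S\le\frac t{16}.$$

Chebyshev's inequality gives $\Pr(S\le0.06\,t)\le(t/16)/(0.06\,t)^2<18/t$. Since $(0.06\,t,\infty)$ is open, convergence in distribution yields the claim. $\square$

### B.3 Proof of Proposition 2

Rows $i$ and $t+i$ add up to $\mathbf 1^\top$, so the rank is at most $t+1$. For each $i$, choose a point of hyperplane $i$ that lies on no other hyperplane. The columns of the two regions meeting there differ by $\pm(\mathbf e_i-\mathbf e_{t+i})$. These $t$ differences are linearly independent and have coordinate sum zero. Any column has coordinate sum $t$, so it lies outside their span. Hence the rank is $t+1$.

Two intersecting hyperplanes form four regions, and each further hyperplane splits at least one region. In that case $N\ge t+2$, so $\mathbf H\mathbf v=\mathbf 0$ for some $\mathbf v\ne\mathbf 0$. By (1), $\mathbf 1^\top\mathbf v=0$. If $\mathbf p^\star$ has positive entries, then $\mathbf p^\star+s\mathbf v$ is a second solution in $\Delta$ for small $s>0$. $\square$

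### B.4 Proof of Theorem 5.1

The face is the zero set in $\mathrm{conv}(\mathbf H)$ of an affine function $g$ that is nonnegative on $\mathrm{conv}(\mathbf H)$. If $\mathbf p\in\Delta$ and $\mathbf H\mathbf p=\mathbf q^\star$, then $\sum_jp_j\,g(\mathbf H_{:,j})=g(\mathbf q^\star)=0$. Thus $\mathbf p$ is supported on columns that lie in the face. These columns are distinct vertices of the cube $[0,1]^{2t}$, hence distinct vertices of the face. They are therefore affinely independent, and $\mathbf q^\star$ determines their coefficients. $\square$

### B.5 Proof of Theorem 5.2

**Uniqueness.** Suppose that $\mathbf v^\top\mathbf M\mathbf v=\|\mathbf H\mathbf v\|^2+\lambda\mathbf v^\top\mathbf L\mathbf v=0$. Both terms are nonnegative, so both vanish. By (3), $\mathbf v=c\bar{\boldsymbol\alpha}$ for some $c$. By (1), $0=\mathbf 1^\top\mathbf H\mathbf v=ct$, so $\mathbf v=\mathbf 0$. Hence $\mu>0$, and the strictly convex function $f$ has exactly one minimizer on the compact convex set $\Delta$.

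**Error bound.** The function $s\mapsto f(\mathbf p^\star+s\mathbf h)$ attains its minimum over $[0,1]$ at $s=1$, so its derivative there is nonpositive:

$$(\mathbf H\mathbf h-\boldsymbol\xi)^\top\mathbf H\mathbf h+\lambda\,\mathbf h^\top\mathbf L(\mathbf p^\star+\mathbf h)\le0.$$

Since $\mathbf h^\top\mathbf L\bar{\boldsymbol\alpha}=0$, this says that

$$\mathbf h^\top\mathbf M\mathbf h\le\mathbf h^\top\mathbf H^\top\boldsymbol\xi-\lambda\,\mathbf h^\top\mathbf L(\mathbf p^\star-\bar{\boldsymbol\alpha}).\tag{6}$$

By (1), each of the $N$ entries of $\mathbf H^\top\boldsymbol\xi$ is a sum of $t$ entries of $\boldsymbol\xi$. On the event (2), which has probability at least $1-\delta$, we therefore have $\|\mathbf H^\top\boldsymbol\xi\|\le\sqrt N\,t\gamma$. Applying Cauchy–Schwarz to (6) gives

$$\mu\|\mathbf h\|^2\le\Big(\sqrt N\,t\gamma+\lambda\|\mathbf L\|\,\|\mathbf p^\star-\bar{\boldsymbol\alpha}\|\Big)\|\mathbf h\|.$$

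If $\mathbf h=\mathbf 0$, there is nothing to prove. Otherwise, divide by $\mu\|\mathbf h\|$ and use $\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\le\frac12\sqrt N\,\|\mathbf h\|$ to obtain (5). $\square$

### B.6 Proof of Corollary 1

Put $r=(\mathbf h^\top\mathbf M\mathbf h)^{1/2}$ and $B=\lambda\|\mathbf L\|\,\|\mathbf p^\star-\bar{\boldsymbol\alpha}\|$. Then $\|\mathbf H\mathbf h\|\le r$ and $\|\mathbf h\|\le r/\sqrt\mu$. On the event (2), inequality (6) gives $r^2\le\sqrt{2t}\,\gamma\,r+Br/\sqrt\mu$. Hence

$$\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\le\frac{\sqrt N\,r}{2\sqrt\mu}\le\frac{\sqrt N\,B}{2\mu}+\sqrt{\frac{tN}{2\mu}}\;\gamma.\qquad\square$$

### B.7 Discussion of Theorem 5.2

**The two Laplacians.** Equations (3) and (4) of Tatli et al. put the volumes into the edge weights and penalize $\sum_{j<k}W_{jk}(p_j-p_k)^2$. This is our (3) with $w_{jk}=W_{jk}$ and all $\alpha_j=1$. Theorem 5.2 thus covers that penalty too, with $\bar{\boldsymbol\alpha}=\mathbf 1/N$.

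For that penalty, $\bar{\boldsymbol\alpha}$ cannot be read as the vector of normalized volumes. To see this, take $t=1$ and $\mathbf H=\mathbf I$, with two regions of unequal volume, and let $\mathbf p^\star$ be the normalized volumes. Direct minimization gives

$$\hat p_1-\hat p_2=\frac{\hat q_1-\hat q_2}{1+2\lambda W_{12}}.$$

The error then has a positive limit as $n\to\infty$, whereas a bound centered at the normalized volumes would tend to zero.

**L2 regularization.** If $\mathbf L=\mathbf I$, then $\mu\ge\lambda>0$, which gives uniqueness. With $\bar{\boldsymbol\alpha}=\mathbf 1/N$ we still have $\mathbf h^\top\mathbf L\bar{\boldsymbol\alpha}=0$, because the entries of $\mathbf h$ sum to zero. So (6) and both of its consequences are unchanged.

**Sharpness of the first term.** Cut $[-1,1]^2$ by the two axes and number the four unit squares cyclically. The weights of Tatli et al. are $1/2$ for adjacent squares and $1/4$ for opposite ones. Consider the orthogonal basis

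$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,-1,1),\quad(1,-1,1,-1).$$

On this basis, $\mathbf H^\top\mathbf H$ has eigenvalues $4,2,2,0$ and $\mathbf L$ has eigenvalues $0,\frac32,\frac32,2$. For $\lambda=1$ we get $\mu=\|\mathbf L\|=2$.

Take $\mathbf p^\star=(\frac12,0,\frac12,0)$, for which the first term of (5) equals $\frac12$. Since $\mathbf H\mathbf p^\star=\mathbf H\bar{\boldsymbol\alpha}$, the answers have the same law as they would if the true masses were $\bar{\boldsymbol\alpha}$. Theorem 5.2, applied to $\bar{\boldsymbol\alpha}$, shows that $\hat{\mathbf p}\to\bar{\boldsymbol\alpha}$ in probability as $n\to\infty$. Hence $\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\to\frac12$ in probability, and the constant in the first term of (5) cannot be lowered.
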